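\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ls}{l_{\rm s}}
\newcommand{\lc}{l_{\rm c}}
\newcommand{\rg}{r_{\rm g}}
\newcommand{\ceq}{c_{\rm eq}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\re}{Re}

\title{\LARGE\bf Event-Triggered Control of Neuron Growth:\\
A Short Proof of Local Stability by Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of local exponential stability in the $L_2$-norm for the event-triggered axon growth controller of Demir, Koga and Krstic. After the moving boundary is fixed, one energy inequality compares the closed loop with its continuous-time linearization. No nonlinear target system, inverse kernel or Lyapunov equation is needed. Well-posedness and a minimum dwell-time near the equilibrium are proved as well. As in the original theorem, the initial state is small and the holding error has a large weight in the trigger. We also require that an explicit characteristic function have no zero in the closed right half-plane, and we count the trigger variable as part of the state. The original statement omits both requirements, and we show that neither can be dropped. For all positive biological constants, there are gains that meet the condition on the zeros.
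\end{abstract}

\section{Introduction}

An axon lengthens when tubulin, produced in the soma, reaches the growth cone and is assembled there. Diehl et al.\ \cite{diehl} describe this process by a parabolic Partial Differential Equation (PDE) on a moving interval, coupled at the tip to two Ordinary Differential Equations (ODEs). Motivated by therapies for damaged neurons, the authors of \cite{dkk21} use PDE backstepping \cite{ks} to steer the axon to a prescribed length from the soma.

A therapy can be adjusted only at discrete times. Dynamic rules for choosing such times were introduced in \cite{girard} and combined with backstepping in \cite{espitia}. Demir, Koga and Krstic \cite{dkk} propose a rule of this kind for axon growth, and their main result \cite[Thm.~2]{dkk} asserts local exponential stability. Their argument carries every nonlinear term through the backstepping transformation and then estimates a functional built from two Lyapunov matrices. The simplest proof known to us is that of Demir, Diagne and Krstic \cite[Thm.~3]{ddk}, written for a periodic variant of the rule. It follows the same route with a spatially weighted functional, assumes well-posedness, and restricts both the biological constants and the gains.

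Another line of work treats sampling as a perturbation of a stable linear loop \cite{lrt,ws,km,baloul}. Those results concern linear systems, or nonlinearities that are Lipschitz on the state space. They do not apply here, since the moving boundary perturbs the diffusion term itself. We adopt their viewpoint and combine it with two classical tools, Hanzawa's change of variables \cite{hanzawa} and the method of linearized stability \cite{henry}. The point is that the trigger equation makes the holding error small in $L_2$ in time when its weight $\rho$ is large. The holding error and all the nonlinear terms then form one small forcing term. Backstepping is needed only to locate eigenvalues, which is an ODE computation.

Theorem 2 of \cite{dkk} is false as printed, so we prove it with two corrections. First, the gains allowed there need not stabilize the linearization, and we add the condition that they do. Second, its estimate cannot hold for a fixed initial value of the trigger variable, so we include that value in the estimate.

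This paper contributes (i) the short proof, including existence of solutions and a dwell-time near the equilibrium, (ii) gains that satisfy the added condition for any positive biological constants, among them all the gains covered by \cite{ddk}, and (iii) a proof that both corrections are necessary. Thus the corrected theorem is proved for every choice of constants and gains for which its conclusion is true. Apart from elementary analysis, we use only two standard facts on linear parabolic equations, stated in Section~\ref{sec:fixed}.

\section{Modeling of Axon Growth}

This section recalls the model and the error variables of \cite{dkk}.

\subsection{Moving boundary model and steady state}

Write $L=D\partial_x^2-a\partial_x-g$. The tubulin concentration $c$ on $0<x<l(t)$, its value $c_{\rm c}$ in the growth cone, and the axon length $l$ obey
\begin{align*}
c_t&=Lc,\quad c_x(0,t)+c(0,t)=-q_{\rm s},\quad c(l,t)=c_{\rm c},\\
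\lc\dot c_{\rm c}&=(a-g\lc)c_{\rm c}-Dc_x(l,t)\\
&\quad-(\rg c_{\rm c}+\tilde r_{\rm g}\lc)(c_{\rm c}-c_\infty),\\
\dot l&=\rg(c_{\rm c}-c_\infty).
\end{align*}
The input is $q_{\rm s}$, and $D,a,g,\lc,\rg,\tilde r_{\rm g},c_\infty$ are positive constants. For a desired length $\ls>0$, the steady profile solves $L\ceq=0$ with
\[
\ceq(\ls)=c_\infty,\qquad D\ceq'(\ls)=(a-g\lc)c_\infty .
\]
The steady input is $q_{\rm s}^*=-\ceq'(0)-\ceq(0)$.

\subsection{Reference error system}

Set $u=c-\ceq$ and $X=[z_1\ \ z_2]^\top=[c_{\rm c}-c_\infty\ \ \ l-\ls]^\top$. Then
\begin{equation}\label{err}
\begin{aligned}
&u_t=Lu,\qquad u_x(0,t)+u(0,t)=q_{\rm s}^*-q_{\rm s},\\
&u(l,t)=H^\top X+h^*(z_2),\\
&\dot X=AX+f(X)+Bu_x(l,t).
\end{aligned}
\end{equation}
Here
\[
A=\begin{bmatrix}\tilde a_1&-\beta\tilde a_2\\ \rg&0\end{bmatrix},\
B=\begin{bmatrix}-\beta\\0\end{bmatrix},\
H=\begin{bmatrix}1\\-\ceq'(\ls)\end{bmatrix},
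\]
with $\beta=D/\lc$, $\kappa=\rg/\lc$, $\tilde a_1=a/\lc-\kappa c_\infty-g-\tilde r_{\rm g}$ and $\tilde a_2=\ceq''(\ls)$. The nonlinear terms are
\begin{align*}
h^*(z_2)&=c_\infty+\ceq'(\ls)z_2-\ceq(\ls+z_2),\\
f(X)&=\big[-\kappa z_1^2+\beta\big(h^{*\prime}(z_2)+\tilde a_2z_2\big)\quad 0\big]^\top .
\end{align*}
Both are smooth and $O(|X|^2)$. The error is measured by
\[
Z(t)=\|u(\cdot,t)\|^2_{L_2(0,l(t))}+|X(t)|^2 .
\]

\section{Continuous-Time and Sample-Based Control}

\subsection{Control law}

Given gains $K=[k_1\ k_2]^\top$ and $\epsilon=[\epsilon_1\ \epsilon_2]^\top$, define $\phi:\mathbb R\to\mathbb R^2$ and $k=-\phi^\top B/D$ by the linear ODE
\begin{equation}\label{kernel}
\begin{gathered}
L\phi=A^\top\phi+(Dk'-ak)H,\\
\phi(0)=H-\epsilon,\qquad \phi'(0)=K+k(0)H .
\end{gathered}
\end{equation}
This is the kernel that produces the target system of \cite{dkk}. The closed form printed there has misprints, and \eqref{kernel} agrees with the corrected form in \cite[(35)--(37)]{ddk}. With $p(x)=\phi'(-x)^\top+\phi(-x)^\top$, the backstepping variable and the feedback are
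\begin{align}
w(x)&=u(x)-\int_x^{l}k(x-\sigma)u(\sigma)d\sigma-\phi(x-l)^\top X,\label{bkst}\\
U&=-\frac1D\int_0^{l}p(x)B\,u(x)dx+p(l)X.\label{law}
\end{align}
On $[t_j,t_{j+1})$ the input is held at $q_{\rm s}^*-q_{\rm s}=U(t_j)$. The holding error is $d(t)=U(t)-U(t_j)$.

\subsection{Sample-based loop on a fixed interval}\label{sec:fixed}

Let $\chi(\xi)=3(\xi/\ls)^2-2(\xi/\ls)^3$. For $|z_2|\le\ls/3$ and $0\le\xi\le\ls$, put
\[
v(\xi,t)=u\big(\xi+z_2\chi(\xi),t\big)-h^*(z_2).
\]
The subtraction of $h^*$ is borrowed from \cite{dkk}. The Jacobian $J=1+z_2\chi'\in[\frac12,\frac32]$ equals $1$ at both ends, so $v_\xi=u_x$ there. The chain rule turns \eqref{err} into
\begin{equation}\label{fixed}
\begin{aligned}
&v_t=Lv+(e_2v_\xi)_\xi+e_1v_\xi+e_0,\\
&v_\xi(0)+v(0)=U-d-h^*,\qquad v(\ls)=H^\top X,\\
&\dot X=AX+f(X)+Bv_\xi(\ls),
\end{aligned}
\end{equation}
where
\begin{align*}
e_2&=D(J^{-2}-1),\qquad e_0=-gh^*-\rg z_1h^{*\prime},\\
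e_1&=DJ_\xi J^{-3}+a(1-J^{-1})+\rg z_1\chi J^{-1}.
\end{align*}
These coefficients are smooth in $(\xi,X)$. Moreover $e_1,e_2=O(|X|)$, $e_0=O(|X|^2)$, and $e_2$ vanishes at both ends.

The matrix $G=\lc HH^\top+\operatorname{diag}(0,1)$ is positive definite and satisfies $GB=-DH$. For $y=(v,X)$ and $\zeta=(\psi,Y)$ in $\cH=L_2(0,\ls)\times\mathbb R^2$, define
\begin{gather*}
\langle y,\zeta\rangle=\int_0^{\ls}v\psi\,d\xi+Y^\top GX,\qquad \|y\|_0^2=\langle y,y\rangle,\\
\cV=\{y\in\cH: v\in H^1(0,\ls),\ v(\ls)=H^\top X\}.
\end{gather*}
With the norm $\|y\|_1^2=\|y\|_0^2+\int v_\xi^2$, the space $\cV$ is densely and compactly embedded in $\cH$. We write $\|\cdot\|_{-1}$ for the norm of its dual $\cV'\supset\cH$.

A state is called \emph{small} if $\|y\|_0^2\le r_0$, where $r_0\le\ls^2/9$ is fixed in Theorem~\ref{thm:dwell}. For small states, $Z$ and $\|y\|_0^2$ are equivalent. The letter $C$ denotes constants that depend neither on the solution nor on the parameter $\rho$ of Section~\ref{sec:trigger}.

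In these variables, \eqref{law} reads
\begin{equation}\label{Upi}
U=\langle y,\pi(z_2)\rangle+h^*(z_2)\int_0^{\ls}\pi_1d\xi,
\end{equation}
where $\pi(z_2)=(\pi_1,\pi_2)$ is given by
\[
\pi_1=-\tfrac1D\,p(\xi+z_2\chi)BJ,\qquad \pi_2=G^{-1}p(l)^\top .
\]
Since $H^\top G^{-1}=-B^\top/D$, we have $\pi(z_2)\in\cV$. The linear part of $U$ is $U_0(y)=\langle y,\pi(0)\rangle$.

Now pair \eqref{fixed} with $\zeta\in\cV$ and integrate by parts. The flux $v_\xi(\ls)$ appears with the factor $D\psi(\ls)+Y^\top GB=0$, so it drops out. (A similar cancellation is obtained in \cite{dkk,ddk} by matching $\epsilon$ to a Lyapunov matrix.) What remains is
\begin{equation}\label{weak}
\dot y=\cA y+F,\qquad F=\cN(X)y+\cB d,
\end{equation}
with $\langle\cB,\zeta\rangle=D\psi(0)$ and
\begin{align}
\langle\cA y,\zeta\rangle={}&-\int\big(Dv_\xi\psi_\xi+av_\xi\psi+gv\psi\big)\notag\\
&+Y^\top GAX+D\big(v(0)-U_0\big)\psi(0),\label{A}\\
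\langle\cN(X)y,\zeta\rangle={}&\int\big((e_1v_\xi+e_0)\psi-e_2v_\xi\psi_\xi\big)\notag\\
&+Y^\top Gf+D\big(h^*+U_0-U\big)\psi(0).\label{N}
\end{align}
Each term of \eqref{N} is either linear in $y$ with a smooth $O(|X|)$ coefficient, or a smooth $O(|X|^2)$ function of $X$. By Taylor's formula, we may therefore take $\cN(X):\cV\to\cV'$ to be a bounded linear operator, smooth in $X$, with $\cN(0)=0$. For small states,
\begin{equation}\label{F}
\|F\|_{-1}\le C\big(\|y\|_0\|y\|_1+|d|\big).
\end{equation}
A \emph{solution} on $[0,T]$ is a solution of \eqref{weak} in the energy space
\[
\cE_T=L_2(0,T;\cV)\cap H^1(0,T;\cV')\subset C([0,T];\cH).
\]
Testing with $\psi=0$ and $Y\perp H$ recovers $\dot z_2=\rg z_1$.

The operator $\cA:\cV\to\cV'$ is bounded. The trace inequality $v(0)^2\le C\|y\|_0\|y\|_1$ and Young's inequality give
\begin{equation}\label{garding}
\langle\cA y,y\rangle\le-\tfrac D2\|y\|_1^2+C\|y\|_0^2 .
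\end{equation}
Two standard facts hold for any bounded operator from $\cV$ to $\cV'$ that satisfies \eqref{garding}.

\emph{(F1) Lions' theorem} \cite[Ch.~XVIII]{dl}. For $y(0)\in\cH$ and $F\in L_2(0,T;\cV')$, the equation $\dot y=\cA y+F$ has a unique solution in $\cE_T$, which depends continuously on the data. The product rule for $\langle\cdot,\cdot\rangle$ holds in $\cE_T$.

\emph{(F2) Spectral mapping} \cite{ate}, \cite[II.4.29, IV.3.12]{en}. For $F=0$, the solution operators $S(t)$ form an analytic semigroup on $\cH$. As $\cV\subset\cH$ is compact, $S(t)$ is compact for $t>0$. Its nonzero spectrum consists of the numbers $e^{st}$, where $s$ is an eigenvalue of $\cA$.

By \eqref{garding}, every solution in (F1) obeys the energy inequality
\begin{equation}\label{energy}
\frac{d}{dt}\|y\|_0^2+\frac D2\|y\|_1^2\le C\|y\|_0^2+C\|F\|_{-1}^2 .
\end{equation}

\subsection{Characteristic function}

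For $s\in\mathbb C$, let $X_s=[s\ \ \rg]^\top$. Let $u_s$ and $w_s$ solve $Lu_s=su_s$ and $Lw_s=sw_s$ with
\begin{align*}
u_s(\ls)&=H^\top X_s,&\beta u_s'(\ls)&=-\det(sI-A),\\
w_s(\ls)&=\epsilon^\top X_s,&\beta w_s'(\ls)&=-\det(sI-A-BK^\top).
\end{align*}
The last determinant is $s^2+(\beta k_1-\tilde a_1)s+\beta\rg(k_2+\tilde a_2)$. With $\theta=(1-\epsilon_1)/\lc$, define
\[
\Delta(s)=w_s'(0)+w_s(0)-\theta u_s(0).
\]

\begin{lemma}\label{lem:char}
The eigenvalues of $\cA$ are the zeros of $\Delta$.
\end{lemma}

\begin{proof}
By \eqref{A}, $y=(u,X)\in\cV$ satisfies $\cA y=sy$ if and only if
\[
Lu=su,\quad sX=AX+Bu'(\ls),\quad u'(0)+u(0)=U_0(y).
\]
Together with $u(\ls)=H^\top X$, the first two equations say that $y$ is a multiple of $(u_s,X_s)$. Apply \eqref{bkst} to this pair, with $l=\ls$. The integral $I[u]$ in \eqref{bkst} satisfies $I[u]'=I[u']-k(x-\ls)u(\ls)$. Hence, with $k$ and $\phi$ evaluated at $x-\ls$,
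\begin{align*}
(L-s)w&=Dku'(\ls)+(Dk'-ak)u(\ls)-(L\phi-s\phi)^\top X\\
&=\phi^\top\big(sX-AX-Bu'(\ls)\big)=0,
\end{align*}
by \eqref{kernel}. Also $w(\ls)=\epsilon^\top X$ and $w'(\ls)=u'(\ls)-K^\top X$, so $w=w_s$. Since $k(0)=\theta$, evaluating \eqref{bkst} and its derivative at $x=0$ gives $\Delta(s)=u'(0)+u(0)-U_0(y)$.
\end{proof}

\section{Event-Triggered Boundary Control}\label{sec:trigger}

We use the triggering rule of \cite{dkk} without change.

\begin{definition}\label{def}
Let $\gamma,\eta,\rho,\beta_1,\dots,\beta_5>0$ and $m(0)<0$. The event times are $t_0=0$ and
\[
t_{j+1}=\inf\{t>t_j: d(t)^2>-\gamma m(t)\},
\]
with $\inf\emptyset=\infty$, where $\dot m=-\eta m+\rho d^2-\Psi$ and
\[
\Psi=\beta_1|X|^2+\beta_2|X|^4+\beta_3|X|^6+\beta_4w(0,t)^2+\beta_5\|w\|_{L_2}^2 .
\]
\end{definition}

Particular values of the $\beta_i$ are prescribed in \cite{dkk}. We use only positive upper and lower bounds on them, so any values will do. Write $\mu=-m$, so that
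\begin{equation}\label{mu}
\dot\mu+\eta\mu+\rho d^2=\Psi .
\end{equation}
Between events $d^2\le\gamma\mu$. Hence $\dot\mu\ge-(\eta+\rho\gamma)\mu$ and
\begin{equation}\label{pos}
\mu(t)\ge\mu(0)e^{-(\eta+\rho\gamma)t}>0 .
\end{equation}

\begin{lemma}\label{lem:d}
While the state is small, almost everywhere between events,
\[
\Psi\le C\|y\|_1^2,\qquad |\dot d|\le C_0\big(|d|+\sqrt\Psi\big),
\]
where $C_0$ depends neither on the solution nor on $\rho$.
\end{lemma}

\begin{proof}
By \eqref{bkst}, $|u(x)-w(x)|\le C(|X|+\int_x^l|u|)$. This and the trace inequality give the first bound. By Gronwall's inequality it also gives $\int_0^l|u|\le C(|X|+\|w\|_{L_2})$, and therefore $\|y\|_0^2+v(0)^2\le C\Psi$.

Differentiating \eqref{Upi} gives $\dot d=\langle\dot y,\pi(z_2)\rangle+O(\|y\|_0)$. As $\pi(z_2)\in\cV$, we can evaluate this pairing by \eqref{weak}--\eqref{N}. Since $\pi_1$ is smooth, one integration by parts removes $v_\xi$ from the integrals, and the boundary terms involve only $v(0)$ and $v(\ls)=H^\top X$. Thus $|\dot d|\le C(|d|+\|y\|_0+|v(0)|)$.
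\end{proof}

\section{Main Results}

We first construct solutions and separate the events, and then prove stability.

\subsection{Well-Posedness and Avoidance of Zeno Behavior}

\begin{theorem}\label{thm:dwell}
For any gains, there is $r_0>0$, independent of $\rho$, with the following property. If $\|y(0)\|_0^2<r_0$, the closed loop of \eqref{err}, \eqref{law} and Definition~\ref{def} has a unique solution up to the first time, possibly infinite, at which $\|y\|_0^2=r_0$. Until then,
\[
t_{j+1}-t_j\ge\tau:=\int_0^\gamma\frac{d\sigma}{C_0^2+(2C_0+\eta)\sigma+\rho\sigma^2}.
\]
\end{theorem}

\begin{proof}
While the input is held, \eqref{weak} reads
\[
\dot y=\tilde\cA y+\tilde\cN(X)y-\cB U(t_j),
\]
where the tilde means that $U_0$ and $U$ are deleted from \eqref{A} and \eqref{N}. The operator $\tilde\cA$ satisfies \eqref{garding}, and for small states
\begin{multline*}
\|\tilde\cN(X)y-\tilde\cN(\hat X)\hat y\|_{-1}\\
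\le C\big(\|y\|_0\|y-\hat y\|_1+\|y-\hat y\|_0\|\hat y\|_1\big).
\end{multline*}
So the nonlinearity maps the ball of small radius $\varrho$ in $\cE_1$ into $L_2(0,1;\cV')$ with Lipschitz constant $C\varrho$. By (F1) and the contraction principle, a solution exists for one unit of time if the starting state and $U(t_j)$ are close enough to zero. The same bound, \eqref{energy} and Gronwall's inequality give uniqueness while $\|y\|_0$ is close enough to zero. Since $|U(t_j)|\le C\|y(t_j)\|_0$, we can fix $r_0$ so that both statements apply whenever the state has been small so far.

It remains to separate the events, which we do with a ratio as in \cite{girard,espitia}. Between consecutive events, $\Theta=d^2/\mu$ passes from $0$ to $\gamma$. By \eqref{mu} and Lemma~\ref{lem:d},
\begin{align*}
\dot\Theta&\le(2C_0+\eta)\Theta+\rho\Theta^2+2C_0\sqrt{\Theta\Psi/\mu}-\Theta\Psi/\mu\\
&\le(2C_0+\eta)\Theta+\rho\Theta^2+C_0^2 .
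\end{align*}
This passage takes time at least $\tau$. Hence events do not accumulate, and the construction continues as long as the state is small.
\end{proof}

\subsection{Stability Analysis}

The next theorem is the corrected form of \cite[Thm.~2]{dkk}. The hypothesis $\rho\ge d_1^2D/\delta_1$ made there contains an unspecified constant $\delta_1$, and we read it as saying that $\rho$ is large enough.

\begin{theorem}\label{thm:main}
Let $\gamma,\eta,\beta_1,\dots,\beta_5>0$, and suppose that
\begin{equation}\label{spec}
\Delta(s)\ne0\quad\text{whenever }\re s\ge0 .
\end{equation}
Then there are $\rho_0,M,c_0,\Gamma>0$ with the following property. For every $\rho\ge\rho_0$ and all initial data with $m(0)<0$ and $Z(0)+|m(0)|/\sqrt\rho<M$, the closed loop has a unique solution for all $t\ge0$, its events are at least $\tau$ apart, and
\begin{equation}\label{decay}
Z(t)+\frac{|m(t)|}{\sqrt\rho}\le c_0\Big(Z(0)+\frac{|m(0)|}{\sqrt\rho}\Big)e^{-\Gamma t}.
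\end{equation}
In particular, $Z(t)\le2c_0Z(0)e^{-\Gamma t}$ if $|m(0)|\le\sqrt\rho\,Z(0)$.
\end{theorem}

Set $\delta=1/\sqrt\rho$ and $V=\|y\|_0^2+\delta\mu$. The function $V$ need not decrease at every instant. We show that it is halved over a fixed time window.

\begin{lemma}\label{lem:window}
For any gains, there are $r_1\in(0,r_0)$ and, for each $T>0$, a constant $C_T$, both independent of $\rho$, such that the following holds. If $\delta\le r\le r_1$, $0\le t\le t'\le t+T$, and $\|y\|_0^2\le r$ on $[0,t']$, then
\begin{align}
V(t')&\le C_TV(t),\label{w1}\\
\|y(t')-S(t'-t)y(t)\|_0^2&\le C_T\,rV(t),\label{w2}\\
\delta\mu(t')-e^{-\eta(t'-t)}\delta\mu(t)&\le C_T\,rV(t).\label{w3}
\end{align}
\end{lemma}

\begin{proof}
Let $E=\|y\|_1^2+d^2/\delta$. By \eqref{F}, \eqref{mu} and Lemma~\ref{lem:d},
\begin{equation}\label{two}
\|F\|_{-1}^2\le CrE,\qquad \delta(\dot\mu+\eta\mu)+d^2/\delta\le CrE .
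\end{equation}
Adding the second inequality to \eqref{energy} and using the first, we get
\[
\dot V+\min\{D/2,1\}E\le CV+CrE .
\]
For small $r_1$ the last term is absorbed on the left, and Gronwall's inequality gives
\[
V(t')+\int_t^{t'}E\le C_TV(t).
\]
This proves \eqref{w1}. The difference $y(\cdot)-S(\cdot-t)y(t)$ vanishes at $t$ and solves the linear equation with the same forcing $F$. So \eqref{energy}, Gronwall's inequality and the first bound in \eqref{two} give \eqref{w2}, after enlarging $C_T$. Integrating the second bound in \eqref{two} gives \eqref{w3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{spec}, Lemma~\ref{lem:char} and (F2), the spectral radius of $S(1)$ is less than $1$. Choose $T$ with $2\|S(T)\|^2\le\frac14$ and $e^{-\eta T}\le\frac14$. Then choose $r\le r_1$ with $3C_Tr\le\frac14$, and put $\rho_0=r^{-2}$. As long as $\|y\|_0^2\le r$, \eqref{w2} and \eqref{w3} give
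\begin{align*}
V(t+T)&\le2\|S(T)y(t)\|_0^2+e^{-\eta T}\delta\mu(t)+3C_TrV(t)\\
&\le\tfrac12V(t).
\end{align*}
With \eqref{w1}, this yields $V(t)\le2C_T2^{-t/T}V(0)$. If $2C_TV(0)<r$, then $\|y\|_0^2$ never reaches $r$. By Theorem~\ref{thm:dwell}, the solution is then global and has dwell-time $\tau$. Since $Z$ and $\|y\|_0^2$ are equivalent near zero, \eqref{decay} follows with $\Gamma=(\ln2)/T$.
\end{proof}

\subsection{Choice of the Gains}

Condition \eqref{spec} can be met for all positive biological constants.

\begin{lemma}\label{lem:gains}
(a) If $g\ge D+a$, then \eqref{spec} holds whenever
\begin{equation}\label{gains}
\epsilon_1=1,\quad 0<\epsilon_2<\min\Big\{k_2+\tilde a_2,\frac{\beta k_1-\tilde a_1-\beta}{\rg}\Big\}.
\end{equation}
(b) If $g<D+a$, then \eqref{spec} holds for some $K,\epsilon\in\mathbb R^2$, which need not obey the gain conditions of \cite{dkk}.
\end{lemma}

\begin{proof}
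(a) Suppose that $\Delta(s)=0$ with $\re s\ge0$, and write $w=w_s$. Since $\theta=0$, the function $w'+w$ vanishes at $0$. The equation $Lw=sw$ gives
\begin{multline*}
D\big(e^{-ax/D}(w'+w)\bar w\big)'\\
=e^{-ax/D}\big(D|w'+w|^2+(s+g-D-a)|w|^2\big),
\end{multline*}
so $\re[(w'+w)\bar w]\ge0$ at $\ls$. At that point $w=s+\alpha$ and $-\beta(w'+w)=s^2+q_1s+q_0$, where
\[
\alpha=\rg\epsilon_2,\ \ q_1=\beta k_1-\tilde a_1-\beta,\ \ q_0=\beta\rg(k_2+\tilde a_2-\epsilon_2).
\]
By \eqref{gains}, $q_1>\alpha>0$ and $q_0>0$. Hence
\[
\re\big[(s^2+q_1s+q_0)(\bar s+\alpha)\big]\ge(q_1-\alpha)|s|^2+\alpha q_0>0,
\]
a contradiction.

(b) Write $s=D\nu^2-g-a^2/(4D)$ and $\nu_0=1+a/(2D)$. Put
\[
P_w(\nu)=\frac{(\nu+\frac a{2D})w_s(\ls)-w_s'(\ls)}{D\lc}=\nu^4+\frac{\epsilon_1}{\lc}\nu^3+\cdots,
\]
and define the monic quartic $P_u$ from $u_s$ in the same way. Expanding $u_s$ and $w_s$ in the exponentials $e^{(a/(2D)\pm\nu)x}$ gives, for any gains,
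\begin{equation}\label{closed}
\Delta(s)=-\frac{D\lc e^{-a\ls/(2D)}}{2\nu}\big[R(\nu)e^{\nu\ls}-R(-\nu)e^{-\nu\ls}\big],
\end{equation}
where $R=(\nu-\nu_0)P_w+\theta P_u$.

Let $b=1/\lc-\nu_0$ and $n>b^2$. We claim that $R$ can be made equal to $R_*=\nu^3(\nu^2+b\nu+n)$. At $\nu=\nu_0$ we have $s=D+a-g>0$. Using $D\tilde a_2=a\ceq'(\ls)+gc_\infty$, we find
\[
D^2P_u(\nu_0)=s^2+(\beta+g+\tilde r_{\rm g})s+\kappa c_\infty(D+g\lc)>0 .
\]
Put $\theta_*=R_*(\nu_0)/P_u(\nu_0)$. Then $(R_*-\theta_*P_u)/(\nu-\nu_0)$ is a monic quartic with cubic coefficient $1/\lc-\theta_*$. It equals $P_w$ for suitable gains, because $\epsilon_1,k_1,\epsilon_2,k_2$ enter $P_w$ linearly, through polynomials of degrees $3,2,1,0$. Comparing cubic coefficients gives $\theta=\theta_*$, which proves the claim.

For these gains, the bracket in \eqref{closed} is
\[
2\nu^3\big[(\nu^2+n)\cosh\nu\ls+b\nu\sinh\nu\ls\big].
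\]
If $\re s\ge0$, then $\re\nu^2>0$, so $|\nu^2+n|^2\ge|\nu|^4+n^2\ge2n|\nu|^2$. Also $\nu\ls=x_1+ix_2$ with $|x_2|<|x_1|$, so
\[
|\sinh\nu\ls|^2=\sinh^2x_1+\sin^2x_2\le2\sinh^2x_1\le2|\cosh\nu\ls|^2 .
\]
Since $n>b^2$, the first term in the bracket is larger in modulus than the second. Thus $\Delta(s)\ne0$.
\end{proof}

Part (a) contains the range treated in \cite[Thm.~3]{ddk}. There $g>2D+a$, $A+BK^\top$ is Hurwitz, and $\epsilon=[1\ \ p_{1,2}/p_{1,1}]^\top$ for a matrix $P_0=(p_{i,j})\succ0$. The remaining hypotheses imply
\[
-(A+BK^\top)^\top P_0-P_0(A+BK^\top)\succ2\beta p_{1,1}\epsilon\epsilon^\top,
\]
and the two diagonal entries of this inequality give \eqref{gains}.

\section{Necessity of the Corrections and Examples}

This section is not used in the proof of Theorem~\ref{thm:main}. It shows that our two changes to the statement in \cite{dkk} cannot be avoided.

\begin{proposition}\label{prop}
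(i) If \eqref{spec} fails, so does the conclusion of Theorem~\ref{thm:main}. If $\Delta$ has a zero with $\re s>0$, then $(y,m)=0$ is unstable for every sufficiently large $\rho$.

(ii) Fix $\rho$ and $m(0)<0$. Unless the linearized feedback $U_0$ is identically zero, no estimate $Z(t)\le c_0Z(0)e^{-\Gamma t}$ with $\Gamma>0$ holds for all sufficiently small $Z(0)$.
\end{proposition}

\begin{proof}
(i) We use the classical invariant cone argument. Let $\Delta(s)=0$ with $\re s\ge0$, and choose $\omega\in(-\eta/2,\re s)$ that is not the real part of an eigenvalue. Split $y=y_++y_-$ according to the spectrum of $S(1)$ outside and inside the circle of radius $e^\omega$. For a large integer $T$ and $\Lambda=e^{\omega T}$, we have $e^{-\eta T}\le\Lambda^2/2$ and
\[
\|S(T)y_+\|_0\ge2\Lambda\|y_+\|_0,\quad\|S(T)y_-\|_0\le\tfrac\Lambda2\|y_-\|_0 .
\]
In the cone $\|y_-\|_0^2+\delta\mu\le\|y_+\|_0^2$ we have $V\le4\|y_+\|_0^2$. Let $r$ be sufficiently small and $\rho\ge r^{-2}$. If the solution is in the cone at time $t$, then \eqref{w2} and \eqref{w3} give
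\[
\big(\|y_-\|_0^2+\delta\mu\big)(t+T)\le\Lambda^2\|y_+(t)\|_0^2\le\|y_+(t+T)\|_0^2 ,
\]
as long as $\|y\|_0^2\le r$. So a solution that starts in the cone obeys $\|y_+(jT)\|_0\ge e^{\omega jT}\|y_+(0)\|_0$ until it leaves this ball. Choosing $\omega>-\Gamma/2$ contradicts \eqref{decay}. If $\re s>0$, choosing $\omega>0$ gives instability.

(ii) Suppose that the estimate holds. Then $d^2\le CZ(0)$ at all times, where $C$ may now depend on $c_0$. Given $T$, \eqref{pos} shows that no event occurs in $(0,T+1]$ if $Z(0)$ is sufficiently small. Take a smooth $\psi$ supported in $[0,\ls/2]$, with $\psi(0)=1$ and $\psi'(0)=-1-a/D$. On that time interval,
\[
\frac d{dt}\int u\psi\,dx=-DU(t_0)+\int u\,(D\psi''+a\psi'-g\psi)\,dx .
\]
Integration over $[T,T+1]$ gives $U(t_0)^2\le CZ(0)e^{-\Gamma T}$. Divide by $Z(0)$, let $y(0)\to0$ along a ray, and then let $T\to\infty$. This gives $U_0=0$.
\end{proof}

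\emph{A plant for which all the gains of \cite{dkk} fail.}
In \cite{dkk}, $A+BK^\top$ is Hurwitz, so $k_2+\tilde a_2>0$. Moreover $\epsilon_2$ is a positive multiple of the off-diagonal entry of a Lyapunov matrix for $A+BK^\top$. The $(2,2)$ entry of the Lyapunov equation then shows that $\epsilon_2>0$. Take
\[
D=3,\quad a=2,\quad g=1,\quad \lc=\tfrac12,\quad \ls=\tfrac34\ln5,
\]
with the other constants arbitrary. The kernel of $L$ is spanned by $e^x$ and $e^{-x/3}$, and $\ceq$ is a multiple of $e^x+3e^{-x/3}$. At $s=0$ we have $u_0=-\rg\ceq'$, so $u_0(0)=0$ and
\begin{align*}
\Delta(0)&=e^{-\ls}\big(3w_0(\ls)-w_0'(\ls)\big)\\
&=\rg e^{-\ls}(3\epsilon_2+k_2+\tilde a_2)>0 .
\end{align*}
Since $R$ is monic, \eqref{closed} gives $\Delta(s)\to-\infty$ as $s\to+\infty$. Hence $\Delta$ has a positive zero. By Proposition~\ref{prop}, the loop is unstable for all large $\rho$, whichever gains of \cite{dkk} are used. The gains of Lemma~\ref{lem:gains}(b) do stabilize this plant.

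\emph{The constants simulated in \cite{dkk}.}
In SI units these have $g=5\times10^{-7}$ and $D+a=1.001\times10^{-8}$, so $g\ge D+a$. The gains $k_1=-10^{-3}$ and $k_2=3\times10^{13}$ make the minimum in \eqref{gains} about $5.8\times10^3$. The value of $\epsilon$ is not reported there. For large $\rho$, Theorem~\ref{thm:main} applies with $\epsilon_1=1$ and any $0<\epsilon_2\le5\times10^3$.

\section{Conclusion}

The event-triggered axon growth loop is locally exponentially stable, uniformly for large $\rho$, exactly when its continuous-time linearization is exponentially stable. The proof rests on one energy inequality, applied to the state and to its deviation from the linear flow. Unlike the Lyapunov computation in \cite{ddk}, it does not give $\rho_0$ and $M$ in closed form, because they depend on the time that the linear flow needs to contract.

\begin{thebibliography}{99}

\bibitem{ate}
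W.~Arendt and A.~F.~M. ter Elst, ``From forms to semigroups,'' arXiv:1104.1013, 2011.

\bibitem{baloul}
N.~Baloul, L.~Baudouin, S.~Ervedoza, T.~Liard, and P.~Lissy, ``Observer-based event-triggered control of infinite-dimensional linear systems,'' arXiv:2610.37069, 2026.

\bibitem{dl}
R.~Dautray and J.-L. Lions, \emph{Mathematical Analysis and Numerical Methods for Science and Technology}, vol.~5. Springer, 1992.

\bibitem{ddk}
C.~Demir, M.~Diagne, and M.~Krstic, ``Periodic event-triggered boundary control of neuron growth with actuation at soma,'' arXiv:2404.19206, 2024. Numbering follows the version available in January 2027.

\bibitem{dkk21}
C.~Demir, S.~Koga, and M.~Krstic, ``Neuron growth control by PDE backstepping: Axon length regulation by tubulin flux actuation in soma,'' in \emph{60th IEEE Conference on Decision and Control}, 2021, pp. 649--654.

\bibitem{dkk}
C.~Demir, S.~Koga, and M.~Krstic, ``Event-triggered control of neuron growth with actuation at soma,'' arXiv:2310.00131, 2023.

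\bibitem{diehl}
S.~Diehl, E.~Henningsson, A.~Heyden, and S.~Perna, ``A one-dimensional moving-boundary model for tubulin-driven axonal growth,'' \emph{Journal of Theoretical Biology}, vol. 358, pp. 194--207, 2014.

\bibitem{en}
K.-J. Engel and R.~Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.

\bibitem{espitia}
N.~Espitia, A.~Girard, N.~Marchand, and C.~Prieur, ``Event-based boundary control of a linear $2\times2$ hyperbolic system via backstepping approach,'' \emph{IEEE Transactions on Automatic Control}, vol.~63, no.~8, pp. 2686--2693, 2018.

\bibitem{girard}
A.~Girard, ``Dynamic triggering mechanisms for event-triggered control,'' \emph{IEEE Transactions on Automatic Control}, vol.~60, no.~7, pp. 1992--1997, 2015.

\bibitem{hanzawa}
E.-I. Hanzawa, ``Classical solutions of the Stefan problem,'' \emph{T\^ohoku Mathematical Journal}, vol.~33, pp. 297--335, 1981.

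\bibitem{henry}
D.~Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Mathematics, vol. 840. Springer, 1981.

\bibitem{km}
R.~Katz and A.~Mironchenko, ``Sampled-data and event-triggered control of globally Lipschitz infinite-dimensional systems,'' arXiv:2503.23884, 2025.

\bibitem{ks}
M.~Krstic and A.~Smyshlyaev, \emph{Boundary Control of PDEs: A Course on Backstepping Designs}. SIAM, 2008.

\bibitem{lrt}
H.~Logemann, R.~Rebarber, and S.~Townley, ``Stability of infinite-dimensional sampled-data systems,'' \emph{Transactions of the American Mathematical Society}, vol. 355, no.~8, pp. 3301--3328, 2003.

\bibitem{ws}
M.~Wakaiki and H.~Sano, ``Stability analysis of infinite-dimensional event-triggered and self-triggered control systems with Lipschitz perturbations,'' arXiv:1911.12916, 2019.

\end{thebibliography}
\end{document}
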